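# A decidability dichotomy for two-variable Presburger logic over minor-closed graph classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benedikt, Lu, Perry and Tan recently showed that finite satisfiability is decidable for $\mathsf{GandLP}^2$, the guarded two-variable logic with linear constraints on neighbor counts and, separately, on global counts. We ask what happens when the model must come from a given class of sparse graphs, and we answer the question for every proper minor-closed class. Satisfiability is decidable exactly when the class omits some outerplanar graph and some *necklace*, that is, a chain of copies of $K_{2,k}$. In that case the vectors of type counts of the models form an effectively semilinear set. Thus the logic is decidable over cacti and over graphs of bounded treedepth or bounded feedback vertex number. It is undecidable over outerplanar graphs and over graphs of pathwidth two, where even monadic second-order logic is decidable.

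The same dichotomy holds for graph neural networks with truncated ReLU activations in which no layer mixes local and global aggregation. For the unguarded logic, in which the two kinds of count may be mixed, satisfiability is decidable exactly when the class omits a star forest.

## 1 Introduction

There are two classical routes to a decidable finite satisfiability problem over graphs. One restricts the graphs. Monadic second-order logic (MSO) is decidable over a minor-closed class exactly when the class has bounded treewidth [6, 16]. Bounded treewidth also supports linear constraints on the sizes of unary predicates [8, 10], and on trees one can impose linear constraints on the children of every node [17].

The other route restricts the logic. Guarded two-variable logic with linear constraints on neighbor counts, $\mathsf{GP}^2$, is decidable over all finite graphs [1, 3]. Benedikt, Lu, Perry and Tan [2] extended this to $\mathsf{GandLP}^2$, which also has linear constraints on global counts, provided that no constraint mixes the two kinds. They build models by copying substructures and swapping edges, with no control over the shape of the result. This suggests a question: *over which classes of graphs does the logic remain decidable?*

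Our main contribution is the answer for minor-closed classes. One might expect bounded treewidth to suffice. In fact there are two obstructions, both of treewidth two: the outerplanar graphs, and chains of copies of $K_{2,k}$, which we call necklaces. A proper minor-closed class containing either family has an undecidable satisfiability problem. Every other proper minor-closed class has a decidable one, and there the 1-type spectrum of each sentence is semilinear. Over all graphs, semilinearity already fails for $\mathsf{GP}^2$ [3].

Among the decidable cases, that of forests is essentially contained in [17]. Neighborhood cardinality constraints on graphs of bounded treewidth have been studied for model checking [9], but we know of no earlier classification for satisfiability.

The result transfers to graph neural networks (GNNs). A network is usually meant for a restricted family of inputs, such as molecules, and a counterexample outside that family says little. Verification under a degree bound was studied in [15]. We determine the minor-closed restrictions under which the non-mixing, truncated-ReLU networks of [2] have decidable satisfiability.

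The two directions need different tools. For decidability, we show that large edge connectivity can be destroyed in boundedly many rounds of vertex deletions. The key lemma is a finite relative of Kurkofka's theorem [11] that an infinitely edge-connected graph contains the Farey graph as a minor unless two of its vertices are joined by infinitely many internally disjoint paths. From that work we take the idea of building a Farey minor along a linear order shared by edge-disjoint paths. For undecidability, the difficulty is that hardness does not pass to larger classes, since these admit more unintended models. We therefore tailor the encoding to the class, so that any harmful rewiring creates an excluded minor.

## 2 Presburger logic over graph classes, necklaces, and the main results

**Definition 1 (Structure, behavior, count vector).** As in [2], structures are finite and nonempty, have unary and binary relations, and have no self-loops. The *graph* of a structure is the simple undirected graph joining two elements when some binary relation holds between them. The *1-type* of an element and the *2-type* of a pair record their unary and binary atoms, respectively. The *behavior* of $v$ lists, for each 2-type $\eta$ and 1-type $\pi$, the number of neighbors $u$ of 1-type $\pi$ such that $(v,u)$ has 2-type $\eta$. The *count vector* of a set of elements lists how many of them have each 1-type.

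**Definition 2 ($\mathsf P^2$ and $\mathsf{GandLP}^2$ [1, 2]).** The logic $\mathsf P^2$ extends two-variable first-order logic with Presburger quantifiers
$$\textstyle\sum_i \lambda_i\cdot\#_y[\varphi_i(x,y)]\ \circledast\ \delta,$$
where $\lambda_i,\delta\in\mathbb Z$, $\circledast$ is a comparison, and $\#_y$ counts the elements $y$ satisfying a formula. The quantifier is *local* if each $\varphi_i$ has a binary atom in $x$ and $y$ as a conjunct. It is *global* if $x$ is free in no $\varphi_i$. The fragment $\mathsf{GandLP}^2$ allows local and global Presburger quantifiers, guarded first-order quantifiers, and first-order quantifiers over formulas with one free variable.

**Definition 3 (Satisfiability and spectra over a class).** A sentence is *satisfiable over* a class $\mathcal C$ if it has a model whose graph is in $\mathcal C$. Its *spectrum over* $\mathcal C$ is the set of count vectors of such models. A class is *proper* if it omits some graph.

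**Definition 4 (Necklace, Farey graph).** The *necklace* $N_k$ has *hubs* $v_0,\dots,v_k$, with $v_{i-1}$ joined to $v_i$ by $k$ paths of length two. The *Farey graph* $F_n$ has vertices $0,\dots,2^n$ and edges $\{i2^d,(i+1)2^d\}$ for $0\le d\le n$ and $0\le i<2^{n-d}$. Its *ends* are $0$ and $2^n$, and the edge between them is its *top edge*.

Thus $F_{n+1}$ consists of two copies of $F_n$ in series and a top edge. Each $F_n$ is outerplanar. By induction, every triangulated polygon embeds in some $F_n$ with a chosen side as top edge. Hence every outerplanar graph is a subgraph of some $F_n$.

**Theorem 5 (Dichotomy).** *Let $\mathcal C$ be a proper minor-closed class.*

*(a) If $\mathcal C$ omits some necklace and some outerplanar graph, then every $\mathsf{GandLP}^2$ sentence has a semilinear spectrum over $\mathcal C$, computable from the sentence and the excluded minors of $\mathcal C$. In particular, satisfiability over $\mathcal C$ is decidable.*

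*(b) Otherwise, satisfiability of $\mathsf{GandLP}^2$ over $\mathcal C$ is undecidable, even with one binary relation.*

**Corollary 6.** *Satisfiability of $\mathsf{GandLP}^2$ over $H$-minor-free graphs is decidable if and only if $H$ is outerplanar and is a minor of a necklace. Over graphs of treewidth at most $w$, or of pathwidth at most $w$, it is decidable if and only if $w\le1$.*

The second statement uses that necklaces have pathwidth at most two. Paths, disjoint unions of triangles, and $K_4$ minus an edge are all outerplanar minors of necklaces. So part (a) covers bounded treedepth, bounded feedback vertex number, and cacti.

**GNN analysis.** We use the model of [2]. The input is a colored directed graph. A layer applies a rational affine map, followed by $\mathsf{TrReLU}(z)=\min(1,\max(0,z))$. The map takes the features of a vertex and the sums of features over its out-neighbors, its in-neighbors, and all vertices. A network is *non-mixing* if no layer uses both the global sum and a neighbor sum. It accepts a vertex if the first output feature is at least $1/2$.

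**Corollary 7.** *Let $\mathcal C$ be a proper minor-closed class. It is decidable whether a non-mixing $\mathsf{TrReLU}$ network accepts a vertex of some input with graph in $\mathcal C$ if and only if $\mathcal C$ omits some necklace and some outerplanar graph.*

**Mixing local and global counts.** For comparison, we locate the boundary for $\mathsf P^2$. This is much easier. A *star forest* is a disjoint union of stars.

**Theorem 8.** *Satisfiability of $\mathsf P^2$ over a minor-closed class is decidable if and only if the class omits a star forest.*

Corollary 7 and Theorem 8 are proved in Appendices B and C.

## 3 High-level proof outline

Local constraints can say that in-degree equals out-degree. So a number $x$ can be sent from one vertex to another as a flow along $x$ edge-disjoint paths. Both $K_{2,x}$ and the Farey graphs can carry such a flow, and a chain of these wires can carry a computation. Section 5 shows how to force such a chain. Section 4 shows that, without the two obstructions, arithmetic constraints interact only through a hierarchy of bounded depth.

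We use the theorems of Menger and Parikh, and the following results.

**Fact 9.**

1. [14] A minor-closed class has finitely many excluded minors, and so is MSO-definable. Excluding a planar minor $H$ bounds the treewidth by a computable function of $H$.
2. [12] For a proper minor-closed class there is an integer $c\ge 1$ such that each member with $n$ vertices has at most $cn$ edges.
3. [6] The count vectors of the models of treewidth at most $w$ of an MSO sentence form a semilinear set, computable from the sentence and $w$.
4. [13] The rank-$\rho$ MSO theory of a structure defined without quantifiers from a disjoint union is determined by the rank-$\rho$ theories of the summands.
5. [7] A connected graph has a tree $T$ on its vertex set such that, for each edge $uv$ of $T$, the two components of $T-uv$ form a minimum $u$–$v$ edge cut. The edge connectivity of any two vertices is the least size of these cuts along their path in $T$.
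6. [5] Given positive rationals $\lambda_0,\dots,\lambda_{d-1}$ such that $g(x)=\lambda_{x\bmod d}\cdot x$ maps $\mathbb N$ to $\mathbb N$, and given $x_0\ge1$, it is undecidable whether the orbit of $x_0$ under $g$ contains $1$.

We also need a normal form that leaves the graph unchanged. Its routine proof is in Appendix A. A *local condition* is a Presburger-definable condition on the 1-type and behavior of an element.

**Lemma 10 (Normal form).** *From a $\mathsf{GandLP}^2$ sentence $\varphi$ one can compute additional unary predicates, a local condition $\theta$ and a Presburger formula $\gamma$ with the following property. A structure satisfies $\varphi$ if and only if it has an expansion in which every element satisfies $\theta$ and the count vector satisfies $\gamma$.*

## 4 Proof of Theorem 5(a)

Fix $k\ge1$ with $N_k,F_k\notin\mathcal C$. By Fact 9(1), the treewidth of $\mathcal C$ is at most some computable $w$.

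### 4.1 Edge-disjoint paths and tied pairs

Throughout this subsection, $G\in\mathcal C$.

**Lemma 11 (Few intersections).** *Take $n$ vertex sets in $G$, each connected or empty, such that every vertex lies in at most $p$ of them. Then at most $(w+1)pn$ pairs of them intersect.*

*Proof.* Root a tree decomposition of width at most $w$. The bags meeting a nonempty connected set form a subtree, which has a top bag. If two sets intersect, then one meets the top bag of the other. Each bag meets at most $(w+1)p$ sets. ∎

**Definition 12 (Tied pair, $\Lambda(G)$).** Let $h=(w+1)k^4+k$. Two vertices are *tied* if they are joined by $h$ internally disjoint paths of length at least two. The graph $\Lambda(G)$ has the vertices of $G$, with the tied pairs as edges.

**Lemma 13.** *$\Lambda(G)$ has no path with $k$ edges.*

*Proof.* Let $v_0,\dots,v_k$ be such a path. For each $i$, keep $h'=(w+1)k^4+1$ of the paths tying $v_{i-1}$ to $v_i$, chosen to avoid the other $v_j$. Their interiors are $kh'$ connected sets, and each vertex lies in at most $k$ of them. So at most $(w+1)k^2h'$ pairs intersect, always from different families.

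Choose $k$ paths from each family, uniformly and independently. The expected number of intersecting pairs chosen is at most $(w+1)k^2h'(k/h')^2<1$. Some choice therefore gives a subdivision of $N_k$, a contradiction. ∎

**Lemma 14.** *There is $m\ge1$, computable from $k$, such that any two vertices joined by $m$ edge-disjoint paths in $G$ lie in the same component of $\Lambda(G)$.*

*Proof.* The value of $m$ is fixed at the end. Take $m$ edge-disjoint $u$–$v$ paths with the fewest edges in total, and orient them from $u$ to $v$. Their union is acyclic, since deleting a directed cycle would leave a smaller flow of value $m$. Fix a topological order $<$ on its vertices.

A *bundle from $x$ to $y$*, where $x<y$, consists of the $x$–$y$ segments of some of the paths that contain both vertices. A *bead* is a pair $x<y$ tied by $h$ paths whose inner vertices all lie strictly between $x$ and $y$.

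**Claim 15 (Splitting).** *For a bundle of size $ht+1$ from $x$ to $y$, either $(x,y)$ is a bead, or some vertex strictly between $x$ and $y$ lies on $t$ of its paths.*

At most one path is the single edge $xy$. Apply Menger's theorem to the union of $ht$ other paths. If $(x,y)$ is not a bead, then fewer than $h$ inner vertices meet all these paths, and the claim follows.

**Claim 16 (Bypass).** *For each $t\ge1$ there is $\beta(t)$ with the following property. A bundle of size $\beta(t)$ from $x$ to $y$ contains $t$ paths through a common vertex $z>x$, and another path that meets none of them strictly between $x$ and $z$.*

Let $e=2(w+1)t^2+2$ and $\beta(t)=et$. For $i=1,\dots,e$, let $z_i$ be the least vertex after $x$ that lies on $t$ unused paths, and make $t$ such paths into group $i$. The vertex $y$ always qualifies, and $z_1\le\dots\le z_e$. Truncate each path of group $i$ to its vertices strictly between $x$ and $z_i$.

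Consider a vertex $p$ on some truncation, and let $i$ be least with $p<z_i$. All paths whose truncations contain $p$ were unused when $z_i$ was chosen. Hence there are fewer than $t$ of them. By Lemma 11, at most $(w+1)t^2e<\binom e2$ pairs of truncations intersect. So there are groups $i<i'$ with no intersection between them. Take group $i$, the vertex $z=z_i$, and any path of group $i'$.

**Claim 17.** *For all $n\ge0$ and $t\ge1$ there is $f(n,t)$ such that every bundle of size $f(n,t)$ from $x$ to $y$ satisfies one of the following.*

1. *Its union has an $F_n$ minor with $x$ and $y$ in the branch sets of the two ends.*
2. *Some $t$ of its paths contain both vertices of one bead.*

Let $f(0,t)=1$. For the induction step, let $t'=\max(t,f(n,t))$ and $f(n+1,t)=\beta(ht'+1)$, and suppose that (2) fails. Claim 16 gives a bundle of size $ht'+1$ from $x$ to some $z$, and a bypassing path $P$. Claim 15 gives a vertex $z'$ strictly between $x$ and $z$ that lies on $t'$ paths of this bundle. By induction there are $F_n$ minors from $x$ to $z'$ and from $z'$ to $z$. They share only $z'$, and we merge their branch sets there.

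Add to the last branch set the path $P-x$ and the $z$–$y$ segment of one of the paths through $z$. The set stays connected and disjoint from the other branch sets. The first edge of $P$ supplies the top edge of $F_{n+1}$.

**Claim 18.** *Let $m_0=1$ and $m_{i+1}=f(k,m_i)$. Take a bundle of size $m_i$ from $x$ to $y$, where $x$ and $y$ lie in different components of $\Lambda(G)$. Then one of its paths contains beads $(x_1,y_1),\dots,(x_i,y_i)$ with $y_j\le x_{j+1}$ for all $j<i$.*

The case $i=0$ is trivial. Take a bundle of size $m_{i+1}$. Since $G$ has no $F_k$ minor, Claim 17 gives $m_i$ paths through a bead $(x',y')$. The vertices $x'$ and $y'$ are tied, so one of the pairs $(x,x')$ and $(y',y)$ lies in different components of $\Lambda(G)$. Apply induction to that pair and these $m_i$ paths, and add the bead $(x',y')$.

Now let $m=m_k$. If $u$ and $v$ were in different components, Claim 18 would give $k$ beads along a path. Contracting the segments from $y_j$ to $x_{j+1}$ would give a subdivision of $N_k$, a contradiction. ∎

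### 4.2 Bounded depth

Fix $m$ as in Lemma 14. Call two vertices *$m$-equivalent* if no set of fewer than $m$ edges separates them. The equivalence classes are the *$m$-classes* of the graph.

**Definition 19 (Depth).** A vertex set $A$ has *depth at most $0$* in $G$ if it is empty. It has *depth at most $r+1$* if, for every $m$-class $K$ of $G$, there is a vertex $v$ of $G$ such that $(A\cap K)\setminus\{v\}$ has depth at most $r$ in $G-v$.

The empty set has depth at most $r$ for every $r$. For fixed $m$ and $r$, the property is MSO-definable.

**Lemma 20.** *For $G\in\mathcal C$, the set of all vertices has depth at most $k$ in $G$.*

*Proof.* Recall that the treedepth of a connected graph is one more than the least treedepth obtainable by deleting a vertex. For other graphs it is the maximum over the components. By Lemma 13 and depth-first search, $\Lambda(G)$ has treedepth at most $k$.

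We show by induction on $r$ that $A\subseteq V(G)\setminus Z$ has depth at most $r$ in $G-Z$ whenever every component of $\Lambda(G)-Z$ meeting $A$ has treedepth at most $r$. For $r=0$ the set $A$ is empty. For $r>0$, let $K$ be an $m$-class of $G-Z$ meeting $A$. By Lemma 14 it lies in one component of $\Lambda(G-Z)$, hence in one component of $\Lambda(G)-Z$. Choose a vertex $v$ whose deletion lowers the treedepth of that component. Apply induction to $Z\cup\{v\}$ and $(A\cap K)\setminus\{v\}$. ∎

### 4.3 From bounded depth to semilinearity

**Proposition 21.** *Let $\theta$ be a local condition and $\psi$ an MSO sentence with a unary predicate $A$. Suppose that every model of $\psi$ has treewidth at most $w$, and that $A$ has depth at most $r$ in it. Then the count vectors of the models of $\psi$ in which all elements of $A$ satisfy $\theta$ form a semilinear set, computable from $\psi,\theta,w,m,r$.*

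*Proof.* In this proof we allow the empty structure, whose contribution can be checked directly. We use induction on $r$, for all vocabularies at once. The case $r=0$ is Fact 9(3). Let $r>0$, and let $\rho\ge1$ bound the quantifier rank of $\psi$.

**Step 1: pieces.** A *piece* of a structure $G$ is a set $X$ with fewer than $m$ edges to its complement. List these edges as $x_iy_i$ with $x_i\in X$. The resulting *interface* consists of the rank-$\rho$ theories of $(G[X],\bar x)$ and $(G-X,\bar y)$, together with the 2-types of the pairs $(x_i,y_i)$. There are finitely many interfaces, and having a given one is MSO-definable.

If $X\subseteq G$ and $X'\subseteq G'$ have a common interface, we can replace $G[X]$ by $G'[X']$, attaching the cut edges according to the two lists. This has three properties.

- The truth of $\psi$ is unchanged, by Fact 9(4).
- Each element keeps the 1-type and behavior it had in $G$ or $G'$, since the interface records the 1-types of the endpoints and the equalities among them.
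- A piece $Y$ disjoint from $X$ keeps its interfaces. For this, apply Fact 9(4) to $G-Y$, assembled from $(G[X],\bar x)$ and $G-X-Y$.

**Step 2: torsos.** A *torso* is a model $G$ of $\psi$ partitioned into a *core*, an *outside*, and any number of *stubs*. The core and outside may be empty. Each stub is a nonempty connected piece, labeled with one of its interfaces. The complement of the outside is a piece, labeled with one of its interfaces, called the *head*. We require:

- **T1.** Every element of $A$ in the core satisfies $\theta$.
- **T2.** For some vertex $v$, the set $A'=(A\cap\text{core})\setminus\{v\}$ has depth at most $r-1$ in $G-v$.

The *profile* of a torso consists of the count vector of its core and the number of stubs with each label. We claim that the profiles with a given head form a computable semilinear set.

Each stub is adjacent to fewer than $m$ others. We can therefore color the stubs with $m$ colors so that they are the components of the color classes. Encode the core, the outside and these colors by unary predicates, and put the label of each stub on exactly one of its elements.

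Next fix the 1-type of $v$ in this larger vocabulary. Delete $v$, and record at every other element its 2-type with $v$. If we ignore T1, the resulting structures are the models of a computable MSO sentence. They have treewidth at most $w$, and $A'$ has depth at most $r-1$ in them.

For elements of $A'$, T1 is a local condition in the new structure, so the induction hypothesis applies. For $v$, it is a Presburger condition on the new count vector. The profile is an affine function of that vector. Taking the union over the 1-types of $v$ proves the claim.

**Step 3: a grammar.** Define sets $S_\tau$, one for each interface $\tau$, as the least sets closed under the following rule. Given a torso with head $\tau$, take the count vector of its core and, for each stub with label $\sigma$, add a vector from $S_\sigma$. The sum belongs to $S_\tau$.

Every semilinear set is effectively the Parikh image of a regular language. So each $S_\tau$ is the Parikh image of a computable context-free language, and is semilinear. Let $S$ be the union of the $S_\tau$ over the interfaces $\tau$ that describe a piece with empty complement.

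**Step 4: $S$ is the required set.** Every vector in $S_\tau$ is the count vector of a piece with interface $\tau$ in a model of $\psi$, such that all elements of $A$ in the piece satisfy $\theta$. This follows by induction on derivations: take the torso and replace its stubs one at a time, using Step 1. So every vector of $S$ is of the required kind.

Conversely, let $G$ be a nonempty model of $\psi$ in which all elements of $A$ satisfy $\theta$. In each component take the tree of Fact 9(5), and contract the edges whose cuts have size at least $m$. This gives a tree of $m$-classes, which we root. Let $X_K$ be the union of the classes at or below $K$. It is a whole component or a side of a minimum cut in a component, and so is a connected piece.

Take $K$ as core, the sets $X_{K'}$ for the children $K'$ of $K$ as stubs, and the rest of $G$ as outside. This is a torso, where T2 holds because $A$ has depth at most $r$. By induction from the leaves, the count vector of $X_K$ lies in $S_\tau$ for each of its interfaces $\tau$. Finally, use the torso whose core and outside are empty and whose stubs are the components of $G$. It puts the count vector of $G$ in $S$. ∎

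### 4.4 Putting it all together

Given $\varphi$, compute $\theta$ and $\gamma$ by Lemma 10. Let $\psi$ say that the structure is nonempty, that its graph is in $\mathcal C$, and that $A$ holds everywhere. By Lemma 20, Proposition 21 applies with $r=k$. Intersect the resulting set with $\gamma$ and sum out the additional predicates. This is the spectrum of $\varphi$ over $\mathcal C$. A suitable $k$ can be found by search from the excluded minors, so every step is effective. ∎

## 5 Proof of Theorem 5(b)

Let $\mathcal C$ be proper and minor-closed. We treat two cases together.

- **Case 1.** $\mathcal C$ contains all necklaces.
- **Case 2.** $\mathcal C$ contains all outerplanar graphs and omits a necklace.

### 5.1 Links and critical parameters

**Definition 22 (Link, chain, apex).** A *link* of length $\ell$ has *hubs* $0,\dots,\ell$ and a multiset of *arcs* $(i,i')$ with $i<i'$, including at least one arc $(i-1,i)$ for each $1\le i\le\ell$. As a graph, a *short* arc is an edge, and a *long* arc is a path of length two through its own middle vertex. The *chain* $B^n$ consists of $n$ copies of the link $B$, with the last hub of each identified with the first hub of the next.

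For a graph $G$ with designated hubs, $G+a$ is obtained by adding $a$ pairwise nonadjacent *apices*, each adjacent to all hubs. Write $G\preceq G'$ if $G$ has a minor model in $G'$ in which the branch set of every hub contains a hub. In that case $G+a$ is a minor of $G'+a$.

**Definition 23 ($B(j,k)$ and $T_j(D,k)$).** Let $j\ge1$, $k\ge3$ and $D\ge0$.

- In Case 1, $B(j,k)$ has length $j$. It has $k$ long arcs $(i-1,i)$ for each $1\le i\le j$, and a short arc $(0,i)$ for each $2\le i\le j$.
- In Case 2, $B(j,k)$ has length $2^k$. Its short arcs are the edges of $F_k$ other than the top edge, and it has $j$ long arcs $(0,2^k)$.

The graph $T_j(D,k)$ is the chain $B(j+1,k)^D$ with a ring attached at its last hub. The ring is $B(j,k)^k$, with both ends identified with that hub. For $D=0$ it is the ring alone.

Both families are $\preceq$-increasing in $k$.

**Lemma 24 (Critical parameters).** *There are $a\ge0$, $j\ge1$, $D\ge0$ and $k\ge3$ such that:*

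- **C1.** *$B(j,k')^n+a\in\mathcal C$ for all $k',n$.*
- **C2.** *If $D\ge1$, then $T_j(D-1,k')+a\in\mathcal C$ for all $k'$.*
- **C3.** *$T_j(D,k)+a\notin\mathcal C$.*
- **C4.** *In Case 1, $N_k+(a+1)\notin\mathcal C$. In Case 2, $a=0$ and $N_k\notin\mathcal C$.*

*Proof.* In Case 1, let $a$ be maximal such that $N_k+a\in\mathcal C$ for all $k$. It exists because $N_a+a$ contains $K_{a,a}$ and $\mathcal C$ is proper. In Case 2, let $a=0$. Then C4 holds for all large $k$.

C1 holds for $j=1$, since $B(1,k')^n$ is part of a necklace in Case 1 and is outerplanar in Case 2. It fails for some $j$. In Case 1, the graph $B(k+1,k)+a$ has an $N_k+(a+1)$ minor, with hub $0$ as the extra apex. In Case 2, the chain $B(k,k)^k$ contains $N_k$.

Choose $j$ so that C1 holds for $j$ and fails for $j+1$. Then C3 holds for some $D$ and $k$. Take the least such $D$, which gives C2, and increase $k$ until C4 holds as well. ∎

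Fix these parameters, and let $c$ be as in Fact 9(2). Put
$$\Delta=8ck^2,\qquad b=(\Delta+4)k,\qquad q=3b+2.$$
Let $L=4cjkb$ in Case 1 and $L=k$ in Case 2. Let $B=B(j,L)$, let $\ell$ be its length, and let $Q=q\ell$.

### 5.2 The sentence

**Definition 25 (Frame).** If $D=0$, the *frame* $Z$ consists of two isolated hubs $s$ and $t$. Otherwise, take $B(j+1,k)^D$ with last hub $s$, and choose an arc joining the two ends of its last link. Detach that arc from $s$ and attach it to a new hub $t$.

In both cases, identifying $s$ with $t$ turns $Z$ into $B(j+1,k)^D$.

Fix an instance $(g,x_0)$ of the problem in Fact 9(6). We define a sentence $\Phi$ with one binary relation $E$. Unary predicates partition the elements into *stations*, *middles*, *relays* and *kings*, the last term being borrowed from [2]. Each station has a *position* modulo $Q$. The sentence says the following.

- **S1 (Frame).** Each vertex of $Z+a$ names exactly one element. These elements are distinct and carry the edges of $Z+a$. The elements $s,t$ are stations at position $0$, and the others are the kings. Every apex is adjacent to every station.

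For $0<i<Q$, let $V_i$ be the set of stations at position $i$. Let $V_0$ consist of the stations at position $0$ other than $t$, and $V_Q$ of those other than $s$.

- **S2 (Arcs).** Each arc $\alpha=(i,i')$ of $B^q$ gives a bijection $V_i\to V_{i'}$. If $\alpha$ is short, it is formed by the $E$-edges from $V_i$ to $V_{i'}$. If $\alpha$ is long, it is formed by directed paths of length two through middles colored $\alpha$. Each middle has exactly one color, one predecessor and one successor.
- **S3 (Flow).** Each relay has an index $0\le i<Q$. Its predecessors are in $V_i$ or are relays of index $i$. Its successors are in $V_{i+1}$ or are relays of index $i$. It has as many predecessors as successors.
- **S4 (Computation).** Let $\mathrm{in}(v)$ and $\mathrm{out}(v)$ count the relays among the predecessors and successors of a station $v$. Then $\mathrm{out}(s)=x_0$ and $\mathrm{in}(t)=1$. Every other station has $\mathrm{out}(v)\in\{\mathrm{in}(v),g(\mathrm{in}(v))\}$.

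To express $\mathrm{out}(v)=g(\mathrm{in}(v))$, we allow relays to be marked. We require that $\mathrm{in}(v)=d\cdot\mathrm{in}'(v)+i$ and $\mathrm{out}(v)=\lambda_i\cdot\mathrm{in}(v)$ for some $0\le i<d$, where $\mathrm{in}'(v)$ counts the marked predecessors. Thus $\Phi$ is a $\mathsf{GandLP}^2$ sentence. It uses global counting only to say that the names in S1 are singletons.

### 5.3 From an orbit to a model

**Lemma 26.** *If the orbit of $x_0$ contains $1$, then $\Phi$ is satisfiable over $\mathcal C$.*

*Proof.* Follow the orbit until it reaches $1$, and repeat this last value to obtain $x_0,\dots,x_{M-1}=1$ with $Q$ dividing $M$. Take the chain $B^{M/\ell}$, with hubs $s=u_0,\dots,u_M=t$ as stations. Add the frame and the apices.

Between $u_p$ and $u_{p+1}$, add a wire whose inner vertices are new relays. In Case 1 the wire consists of $x_p$ paths of length two. In Case 2 it is $F_{x_p}$ without its top edge. Direct the chain and the wires from left to right. In both cases $u_p$ has $x_p$ successors in the wire, $u_{p+1}$ has $x_p$ predecessors in it, and every relay is balanced. Each relay precedes at most one station, so the marks can be chosen independently. Hence $\Phi$ holds.

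For large $k'$, the chain with its wires is a subgraph of $B(j,k')^{M/\ell}$, with hubs mapped to hubs. If $D=0$, we are done by C1.

If $D\ge1$, consider the last link of the frame without its detached arc. It is $B(j,k)$ followed by $B(1,k)$ in Case 1, and it is $B(j,k)$ in Case 2. Together with the wired chain and the detached arc, it forms a ring of at most $M/\ell+3$ parts. Each part is $\preceq B(j,k')$, with ends preserved. This ring is attached at the end of $B(j+1,k)^{D-1}$. So, for large $k'$, the graph of the model is a minor of $T_j(D-1,k')+a$, which is in $\mathcal C$ by C2. ∎

### 5.4 From a model to an orbit

Fix a model of $\Phi$ with graph $G\in\mathcal C$. For each arc $\alpha=(i,i')$ and each $v\in V_i$, we say that there is an *arrow* from $v$ to its image under the bijection of $\alpha$. An arrow is realized by an edge or by a path of length two.

Choose one arc $(i-1,i)$ for each $i$. Together they give a bijection from the stations other than $t$ to the stations other than $s$. Their arrows therefore split the stations into one directed path $s=u_0,\dots,u_M=t$ and some directed cycles. Here $Q$ divides $M$.

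Let $G^\circ$ be the component of $s$ in the graph formed by the arrows and the edges at relays. It contains $t$ and no king.

**Lemma 27 (No bypassed chain).** *Let $W\subseteq G^\circ$ be a copy of $B^k$ whose hubs are stations, with ends $x$ and $y$. No connected set $Y$ in $G^\circ$ contains $s$ and $t$ and meets $W$ in exactly $\{x,y\}$.*

*Proof.* Contracting $Y$ turns the frame into $B(j+1,k)^D$ and turns $W$ into a ring at its last hub. Since $L\ge k$, this gives a $T_j(D,k)+a$ minor, contradicting C3. ∎

**Lemma 28 (Acyclicity).** *$G^\circ$ contains no directed cycle of arrows.*

*Proof.* Suppose that it does, and let $K$ be the strongly connected component of that cycle in the digraph of arrows. Then $s,t\notin K$. We find a bypassed chain in $K$.

**Step 1: a window in which arrows preserve $K$.** If a set $U$ of stations is closed under following arrows, then S2 gives
$$|U\cap V_0|\le|U\cap V_1|\le\dots\le|U\cap V_Q|\le|U\cap V_0|+1.$$
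So the sequence $|U\cap V_i|$ increases at most once. Apply this to the set $U$ of stations reachable from $K$, and to $U\setminus K$, which is also closed. Among the $q=3b+2$ links of $B^q$, there are $b$ consecutive ones on which both sequences are constant. Call them the *window*.

Every arc $(i,i')$ of the window maps $U\cap V_i$ onto $U\cap V_{i'}$, and likewise for $U\setminus K$. It therefore maps $K\cap V_i$ onto $K\cap V_{i'}$. So these sets have a common size $n$ throughout the window. We have $n\ge1$, because a directed cycle visits every position divisible by $\ell$.

**Step 2: a good strand.** Choose one arc for each step $(i-1,i)$ of the window. Their arrows partition the stations of $K$ in the window into $n$ disjoint paths, which we call *strands*. Two strands are *neighbors* if an arrow of the window joins them. The graph of neighboring strands is a minor of $G$, so it has at most $cn$ edges. Hence fewer than $n/2$ strands have more than $4c$ neighbors.

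In Case 1 we choose the arcs more carefully. Call an arrow from $K\cap V_{i-1}$ to $K\cap V_i$ *thin* if fewer than $k$ arrows join its ends. The joined pairs form a minor of $G$ on $2n$ vertices, so each step has fewer than $2cnk$ thin arrows. One of its $L$ arcs contributes fewer than $2cnk/L=n/(2jb)$ of them, and we choose that arc. There are $jb$ steps, so fewer than $n/2$ strands contain a thin arrow.

We can therefore fix a strand $S$ with at most $4c$ neighbors and, in Case 1, with no thin arrow.

**Step 3: few links are dirty.** Call a link of the window *dirty* if one of its arrows joins $S$ to another strand. We show that fewer than $\Delta$ links are dirty. Otherwise, take $4ck^2$ dirty links, no two of them consecutive.

In Case 1, some neighbor $S'$ is joined to $S$ in $k^2\ge k+1$ of these links, at distinct stations of $S$. Divide the stations of $S$ into $k+1$ intervals, each containing such a station, and contract each interval along $S$. Consecutive intervals are joined by at least $k$ long arrows, so they are the hubs of an $N_k$. The strand $S'$, with the middles of its arrows to and from $S$, contracts to an extra apex. This contradicts C4.

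In Case 2 the strands use only short arrows. In each chosen link we find a *rung*, as follows.

- Suppose a long arrow leads from the first station of $S$ in the link to another strand. Its middle is the rung.
- Otherwise, every long arc of the link maps the first station of $S$ to the last. So some short arc $(i,i')$ fails to map the station of $S$ at $i$ to the station of $S$ at $i'$. Since the arc gives a bijection, both stations are adjacent to other strands. At least one of them is interior to the link, because the top edge is not a short arc. Reroute $S$ through a long arrow, and let its former interior stations in the link be the rung.

The rungs are connected, pairwise disjoint, and disjoint from the rerouted $S$ and from all other strands. Each is adjacent, within its link, to the rerouted $S$ and to a neighbor of $S$. So $k^2$ rungs join the rerouted $S$ to one strand $S'$, in the same order along both.

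Split these rungs into $k$ consecutive groups of $k$, numbered from $1$. For $0\le i\le k$, take the subpath spanning the attachments of groups $i$ and $i+1$, where these exist. Take it on the rerouted $S$ for even $i$, and on $S'$ for odd $i$. These subpaths are disjoint. Contracting them and the rungs gives $N_k$, again contradicting C4.

**Step 4: a bypassed chain.** Let $K^*$ consist of $K$ and the middles of the arrows within $K$. Take shortest paths in $G^\circ$ from $s$ and from $t$ to $K^*$. The last vertex of each belongs, by its position or color, to at most two links of the window. Discard these links and the dirty links, at most $\Delta+3$ in total. Since $b=(\Delta+4)k$, some $k$ consecutive links remain.

The stations of $S$ in these links, with the arrows between them, form a copy $W$ of $B^k$ from a station $x$ to a station $y$. Every arrow incident with any other station of $W$ belongs to $W$. So a directed path can enter $W\setminus\{x,y\}$ only from $x$. Consequently, every station of $K$ outside $W\setminus\{x,y\}$, including $y$, reaches $x$ within $K^*$ without entering that set.

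It follows that $K^*\setminus(W\setminus\{x,y\})$ is connected. Adding the two shortest paths gives a set $Y$ forbidden by Lemma 27. ∎

**Lemma 29.** *The orbit of $x_0$ contains $1$.*

*Proof.* By Lemma 28, the stations of $G^\circ$ are exactly $u_0,\dots,u_M$. An arc $(i,i')$ maps $u_{i+rQ}$ to $u_{i'+\pi(r)Q}$ for some permutation $\pi$ of $\{0,\dots,M/Q-1\}$. If $\pi(r)<r$, this arrow points backwards and closes a directed cycle. So $\pi$ is the identity, and the arrows form exactly the chain $B^{M/\ell}$.

Let $R$ be a connected component of the relays of $G^\circ$. Its relays have a common index $i$. Suppose that the stations adjacent to $R$ do not all lie in one pair $\{u_p,u_{p+1}\}$ with $p\equiv i\pmod Q$. Then two of them have subscripts differing by at least $Q-1$. Between them lie at least $q-1\ge k$ consecutive full links. Take $k$ of these as $W$, and let $Y$ consist of $R$ and the two remaining parts of the chain. This contradicts Lemma 27.

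So each $R$ receives edges from at most one station $u_p$, and sends edges to no station other than the corresponding $u_{p+1}$. Summing S3 over $R$ shows that it receives as many as it sends. Hence $\mathrm{out}(u_p)=\mathrm{in}(u_{p+1})$ for all $p$. By S4, these values follow the orbit of $x_0$, possibly with repetitions, and end in $1$. ∎

### 5.5 Putting it all together

The parameters of Section 5.1 depend only on $\mathcal C$. So, for fixed $\mathcal C$, the sentence $\Phi$ is computable from $(g,x_0)$. By Lemmas 26 and 29, it is satisfiable over $\mathcal C$ exactly when the orbit of $x_0$ contains $1$. Fact 9(6) completes the proof of Theorem 5. ∎

## 6 Discussion

Together with [2], Theorem 5 settles decidability over every minor-closed class. Decidability is not monotone in the class. It holds for forests, fails for $K_t$-minor-free graphs for every $t\ge4$, and returns for the class of all graphs. The proof of part (a) also allows any MSO sentence to be conjoined with the input, so one may, for example, ask for a connected model.

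Our reduction uses global counting to make certain predicates singletons, and it counts both predecessors and successors. We do not know whether the boundary is the same for $\mathsf{GP}^2$, or for the outgoing-only variant of [2]. We also leave open the complexity of the decidable cases, and the classification for classes that are closed only under topological minors.

## References

1. B. Bednarczyk, M. Orłowska, A. Pacanowska, T. Tan. On classical decidable logics extended with percentage quantifiers and arithmetics. FSTTCS 2021.
2. M. Benedikt, C.-H. Lu, A. Perry, T. Tan. Deciding two-variable logic with global and local Presburger quantification. arXiv:2610.39108.
3. M. Benedikt, C.-H. Lu, T. Tan. Analysis of logics with arithmetic. arXiv:2508.03574.
4. M. Benedikt, C.-H. Lu, T. Tan. Decidability of graph neural networks via logical characterizations. arXiv:2404.18151.
5. J. H. Conway. Unpredictable iterations. Proceedings of the Number Theory Conference, Boulder, 1972.
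6. B. Courcelle, J. Engelfriet. *Graph Structure and Monadic Second-Order Logic.* Cambridge University Press, 2012.
7. R. E. Gomory, T. C. Hu. Multi-terminal network flows. J. SIAM 9, 1961.
8. L. Herrmann, V. Peth, S. Rudolph. Decidable (ac)counting with Parikh and Muller: adding Presburger arithmetic to monadic second-order logic over tree-interpretable structures. arXiv:2305.01962.
9. D. Knop, M. Koutecký, T. Masařík, T. Toufar. Simplified algorithmic metatheorems beyond MSO: treewidth and neighborhood diversity. arXiv:1703.00544.
10. T. Kotek, H. Veith, F. Zuleger. Monadic second order finite satisfiability and unbounded tree-width. arXiv:1505.06622.
11. J. Kurkofka. The Farey graph is uniquely determined by its connectivity. arXiv:2006.12472.
12. W. Mader. Homomorphieeigenschaften und mittlere Kantendichte von Graphen. Math. Ann. 174, 1967.
13. J. A. Makowsky. Algorithmic uses of the Feferman–Vaught theorem. Ann. Pure Appl. Logic 126, 2004.
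14. N. Robertson, P. D. Seymour. Graph minors V and XX. J. Combin. Theory Ser. B 41, 1986, and 92, 2004.
15. M. Sälzer, M. Lange. Fundamental limits in formal verification of message-passing neural networks. ICLR 2023.
16. D. Seese. The structure of the models of decidable monadic theories of graphs. Ann. Pure Appl. Logic 53, 1991.
17. H. Seidl, T. Schwentick, A. Muscholl. Numerical document queries. PODS 2003.

## A Proof of Lemma 10: normal form

Every subformula $\chi$ that begins with a quantifier has at most one free variable. Introduce a unary predicate $U_\chi$ for it. Working from the inside out, replace these subformulas by their predicates, so that the body of each quantifier becomes quantifier-free.

If the quantifier of $\chi$ is guarded or local, then $U_\chi(v)\leftrightarrow\chi(v)$ is a local condition, which we put in $\theta$. Otherwise the truth of $\chi$ is a Presburger condition on the count vector. We let $\gamma$ say that $U_\chi$ holds everywhere if this condition is true, and nowhere if it is false. Finally, $\gamma$ asserts the remaining Boolean combination, which represents $\varphi$. By induction on $\chi$, these conditions give each $U_\chi$ its intended meaning. ∎

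## B Proof of Corollary 7: GNNs

As observed in [2], the translation of [4] turns a non-mixing network into an equivalent $\mathsf{GandLP}^2$ formula. So the decidable cases follow from Theorem 5(a).

For the converse, the sentence $\Phi$ has the form $\forall x\,\beta(x)\land\bigwedge_U \#U=1$. Here $\beta$ is a Boolean combination of unary atoms and integer linear inequalities in the numbers of successors and predecessors of each 1-type. For integers $z$ and $\delta$, the value $\mathsf{TrReLU}(z-\delta+1)$ is the truth value of $z\ge\delta$.

Layers without aggregation can therefore compute Boolean functions and carry Boolean features forward. One local layer evaluates the inequalities of $\beta$. One later global layer tests whether any vertex violates $\beta$, and compares each $\#U$ with $1$. Combining these tests gives a non-mixing network that accepts a vertex exactly when the input satisfies $\Phi$. ∎

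## C Proof of Theorem 8: mixing local and global counts

Suppose that the class contains all star forests. We use the usual encoding of multiplication by degrees (compare [1, 8]). Solvability over $\mathbb N$ of systems of equations $u=1$, $u+v=z$ and $uv=z$ is undecidable. Represent each unknown by the size of a predicate on isolated vertices. For an equation $uv=z$, use fresh predicates for $u$ centers and $z$ leaves. Require that every leaf is adjacent to exactly one center, and that every center is adjacent to exactly $v$ leaves. Every model gives a solution, and every solution gives a model whose graph is a star forest.

Now suppose that the class omits the union of $k$ disjoint stars with $k$ leaves each. Its treewidth is bounded, by Fact 9(1). By a greedy choice of leaves, each member has fewer than $k$ vertices of degree at least $k(k+1)$.

Introduce predicates $U_\chi$ as in Appendix A, and name these high-degree vertices by singleton predicates. Then label every other vertex with its behavior in this vocabulary. There are finitely many labels, and MSO can check them. By Fact 9(3), the count vectors of the labeled structures with graph in the class form a computable semilinear set.

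The behavior of each named vertex is a linear function of this count vector. For quantifier-free $\chi$ and an element $v$ of given 1-type, $\#_y[\chi(v,y)]$ is an affine function of the count vector and the behavior of $v$. So the correctness of all the $U_\chi$, and the truth of the sentence, form a Presburger condition on the count vector. Satisfiability is therefore decidable. ∎
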